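# Decay Rates of a Light-Tailed Wireless Queue: A Short Proof without Change of Measure

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper gives a short proof of the theorem of Sun and Jiang on the decay rates of delay and backlog in a wireless channel. Suppose that the scaled cumulant generating function of arrivals minus service is finite and converges near a point $\gamma>0$, where its limit changes sign from negative to positive. Then the backlog tail decays at rate $\gamma$. Suppose further that arrivals and service are independent, that each has its own limiting cumulant generating function, and that the arrivals are time reversible, as in the model of Sun and Jiang. Then the delay tail decays at rate $\kappa^A(\gamma)$, where $\kappa^A$ is the limit for the arrivals.

Both results come from one argument, which consists of a geometric series and one application of Hölder's inequality. It uses no change of measure, stopping time, large deviation theorem, or differentiability assumption. Reversibility can be weakened to a homogeneity condition that covers stationary arrivals and irreducible finite-state Markov additive arrivals. An example shows that the delay formula fails if no such condition is imposed.

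**Keywords:** Wireless channel; Delay; Backlog; Decay rate; Hölder's inequality.

## 1 Introduction

Exponential estimates for level crossings go back over a century, to Lundberg's work on ruin. In the 1990s, Glynn and Whitt [5], Chang [1], Nyrhinen [9], and Duffield and O'Connell [2] extended them to general dependent increments. They later entered wireless communication through effective capacity [11]. Sun and Jiang [10] base their theory of dependence control on a result of this type, their Theorem 2. It identifies the decay rates of delay and backlog, which are then used to compare dependence structures.

The aim of this paper is to simplify the proof of that theorem. There are three contributions.

1. **The lower bound follows from one inequality between three exponential moments.**

   The proof in [10], which follows [5], tilts the probability measure, proves exponential concentration under the tilt, and splits a first passage time into four ranges. The usual alternative [1, 2, 3, 4] takes the lower bound from a large deviation principle and then optimizes the rate function over time. Under moment assumptions, that route leaves the tilting inside the Gärtner–Ellis theorem. We need none of these steps. Our upper bound is the standard union and Chernoff bound of [1, 4].

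   The inequality is of Paley–Zygmund type and is not new. In particular, Janson and Warnke [6, Sec. 2] obtain sharp tail exponents for sums of indicators by using Hölder's inequality with an exponent close to one, and the same device is used here. A related three-term inequality, with an additional truncation level, is in [12, Lemma 1].

2. **Delay and backlog are two substitutions into one level-crossing statement.**

   The statement needs only the asymptotics of the exponential moments near the root of the stability equation. Its proof evaluates the inequality at the root and at two points to its right. Hence right derivatives suffice, and these exist by convexity. The differentiability and single-slot moment conditions of [10] are not used.

   The closest precedent in purpose is the work of Müller and Pflug [8]. They prove the ruin limit, which is the backlog half, by exponential inequalities and without large deviation theory. We know that work only from its abstract, so we make no line-by-line comparison and claim no priority for an elementary proof of the backlog half. The argument here also covers the delay, for which the process itself changes with the level.

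3. **The condition on the arrivals that the delay formula requires is made explicit.**

   Sun and Jiang invoke time reversibility when they set up the queue [10, Sec. 2.2], but do not repeat it in their Theorem 2. We prove the whole theorem in that model. We also prove it under a weaker homogeneity condition, which covers irreducible finite-state Markov additive arrivals with any initial distribution. If the theorem is instead read as a claim about arbitrary non-stationary arrivals, its backlog half is still proved here, but its delay half is false (Example 1).

Sec. 2 describes the queue and the assumptions. Sec. 3 states the main theorem and the two results behind it, and gives the counterexample. Sec. 4 treats Markov additive arrivals, and Sec. 5 concludes. The complete proof of the main theorem consists of Lemma 1 and Appendices A and B.

## 2 Preliminaries

This section fixes the notation, the tail probabilities, and the hypotheses.

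### 2.1 Basic Concepts

Time is discrete. In slot $t\ge1$, the arriving traffic is $a(t)\ge0$ and the channel capacity is $C(t)\ge0$. Write
$$
A(s,t)=\sum_{i=s+1}^{t}a(i),\qquad S(s,t)=\sum_{i=s+1}^{t}C(i),
$$
and let $A(t)=A(0,t)$ and $S(t)=S(0,t)$.

For $n,x\ge0$, we write $e(n,x)=o(n+x)$ if for every $\eta>0$ there is a finite $K$ such that
$$
|e(n,x)|\le\eta(n+x)+K\qquad\text{for all }n,x. \tag{1}
$$
If $e$ depends on a parameter $\theta$, then $K$ may depend on $\theta$ too. For example, a real sequence with $u_t/t\to u\in\mathbb R$ satisfies both $u_n=nu+o(n+x)$ and $u_{n+x}=(n+x)u+o(n+x)$.

We use two standard facts about convexity. Cumulant generating functions, and hence their pointwise limits, are convex. A finite convex function on an open interval is continuous and has finite right derivatives.

### 2.2 Queueing Behavior

As in [10, Eqs. (15) and (17)], the tails of delay and backlog are
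$$
\mathbb P(D>d)=\mathbb P\Big\{\sup_{t\ge d}\big(A(d,t)-S(t)\big)>0\Big\}, \tag{2}
$$
$$
\mathbb P(B>b)=\mathbb P\Big\{\sup_{t\ge0}\big(A(t)-S(t)\big)>b\Big\}, \tag{3}
$$
for integer $d\ge0$ and real $b\ge0$. All results below concern these two probabilities.

We recall where they come from. An initially empty queue has backlog and virtual delay
$$
B(t)=\max_{0\le s\le t}\big(A(s,t)-S(s,t)\big),\qquad D(t)=\min\{d\ge0:A(t-d)\le A(t)-B(t)\}.
$$
Thus $D(t)>d$ exactly when $A(s,t-d)>S(s,t)$ for some $s\le t-d$. The input is *time reversible* if, for every $t$, reversing the order of the first $t$ slots preserves their joint law. In that case, $\mathbb P(D(t)>d)$ and $\mathbb P(B(t)>b)$ are given by (2) and (3) with the suprema cut off at time $t$. They therefore increase to (2) and (3).

For stationary input that is not reversible, the same formulas hold for the input read backwards in time [7]. The reversed input is stationary, and its partial sums have the same laws as before.

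### 2.3 Assumption

Fix $0<\epsilon<\gamma$ and let $I=(\gamma-\epsilon,\gamma+\epsilon)$. The backlog result needs only the first assumption, which allows dependence between arrivals and service.

**Assumption 1.** For $\theta\in I$, the numbers $\kappa_t(\theta)=\log\mathbb Ee^{\theta(A(t)-S(t))}$ are finite, and $\kappa_t(\theta)/t$ has a finite limit $\kappa(\theta)$. Moreover, $\kappa(\gamma)=0$ and $\kappa<0$ on $(\gamma-\epsilon,\gamma)$.

**Assumption 2.** The sequences $a$ and $C$ are independent. For $\theta\in I$, the numbers $\kappa^A_t(\theta)=\log\mathbb Ee^{\theta A(t)}$ and $\kappa^{-S}_t(\theta)=\log\mathbb Ee^{-\theta S(t)}$ are finite, and after division by $t$ they have finite limits $\kappa^A(\theta)$ and $\kappa^{-S}(\theta)$.

Under Assumption 2 we have $\kappa=\kappa^A+\kappa^{-S}$, so $\gamma$ solves the stability equation $\kappa^A+\kappa^{-S}=0$. It is the only positive root. Indeed, $\kappa$ is positive just above $\gamma$ by convexity, and $\kappa_t(\theta)/\theta$ is non-decreasing in $\theta>0$ by Jensen's inequality.

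The hypotheses of [10, Theorem 2] imply both assumptions. They contain the same independence, finiteness and convergence requirements, together with $\kappa(\gamma)=0$ and $\kappa'(\gamma)>0$. The sign condition follows on reducing $\epsilon$.

For the delay, we use only the following consequence of time reversibility.

**Definition 1.** Under Assumption 2, the arrivals are *homogeneous* if, for every $\theta\in I$,
$$
\log\mathbb Ee^{\theta A(d,d+n)}=n\kappa^A(\theta)+o(n+d). \tag{4}
$$

Time reversible arrivals are homogeneous, because reversing the first $d+n$ slots shows that $A(d,d+n)$ has the law of $A(n)$. Stationary arrivals satisfy the same equality in law, so they are homogeneous too.

## 3 Decay Rates

This section states the main theorem, presents the results on which it rests, and shows that homogeneity cannot be omitted.

### 3.1 Rate Identity

The next theorem contains [10, Theorem 2] for the time reversible model of that paper. Its proof is in Appendix A.

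**Theorem 1.** *Under Assumption 1,*
$$
\lim_{b\to\infty}\frac1b\log\mathbb P(B>b)=-\gamma. \tag{5}
$$
*If Assumption 2 also holds and the arrivals are time reversible, or more generally homogeneous, then*
$$
\lim_{d\to\infty}\frac1d\log\mathbb P(D>d)=-\kappa^A(\gamma). \tag{6}
$$

### 3.2 Level Crossing

Both limits are cases of the following statement, in which $n$ is time and $x$ is the backlog or delay level. Its proof is in Appendix B.

**Theorem 2.** *Let $\kappa,g:I\to\mathbb R$ be convex, with $g$ non-increasing, $\kappa(\gamma)=0$, and $\kappa<0$ on $(\gamma-\epsilon,\gamma)$. Let $Y_{n,x}$ be real random variables, indexed by integers $n\ge0$ and by $x$ in an unbounded subset of $[0,\infty)$. Suppose that, for every $\theta\in I$,*
$$
\log\mathbb Ee^{\theta Y_{n,x}}=n\kappa(\theta)+xg(\theta)+o(n+x). \tag{7}
$$
*Then*
$$
\lim_{x\to\infty}\frac1x\log\mathbb P\Big\{\sup_{n\ge0}Y_{n,x}>0\Big\}=g(\gamma).
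$$

The lower bound rests on the following inequality (compare [6, Sec. 2]).

**Lemma 1.** *Let $0<\gamma<\beta<\lambda$, and let $Y$ be a real random variable such that $M(\theta)=\mathbb Ee^{\theta Y}$ is finite at these three points. Then*
$$
M(\beta)\le M(\gamma)+M(\lambda)^{\beta/\lambda}\,\mathbb P(Y>0)^{1-\beta/\lambda}. \tag{8}
$$

*Proof.* On $\{Y\le0\}$ we have $e^{\beta Y}\le e^{\gamma Y}$, so this event contributes at most $M(\gamma)$ to $M(\beta)$. Hölder's inequality, with exponents $\lambda/\beta$ and $\lambda/(\lambda-\beta)$, bounds the remaining part $\mathbb E[e^{\beta Y}\mathbf 1_{\{Y>0\}}]$ by the second term. ∎

### 3.3 Role of Homogeneity

Assumptions 1 and 2 describe the traffic in windows that start at time $0$, whereas (2) involves windows that start at time $d$. The following example shows that the former do not determine the delay rate.

**Example 1.** Let $T$ be integer valued, with $\mathbb P(T\ge k)=e^{-k}$ for $k\ge0$. Let $C(t)=1$ and $a(t)=2\cdot\mathbf 1_{\{t\le T\}}$, so that the source stops for good after slot $T$. For $\theta>1/2$,
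$$
\mathbb Ee^{\theta A(t)}=(1-e^{-1})\sum_{k=0}^{t-1}e^{(2\theta-1)k}+e^{(2\theta-1)t},
$$
which lies between $e^{(2\theta-1)t}$ and $(t+1)e^{(2\theta-1)t}$. Hence
$$
\kappa^A(\theta)=2\theta-1,\qquad\kappa^{-S}(\theta)=-\theta,\qquad\kappa(\theta)=\theta-1.
$$
These functions are smooth and the increments are bounded. So every condition listed in [10, Assumption 1 and Proposition 1] holds, with $\gamma=1$, $\epsilon=1/2$ and $\kappa^A(\gamma)=1$.

However, the supremum in (2) equals $\max(-d,\,T-2d)$. Therefore
$$
\mathbb P(D>d)=\mathbb P(T>2d)=e^{-2d-1},
$$
and the decay rate is $2$ rather than $1$.

**Remark 1.** The proof in [10, Appendix A] also uses a form of homogeneity. It replaces the expectation of $e^{-\gamma A(d)}$, under the measure tilted up to time $m$, by $e^{-\kappa^A_d(\gamma)}$. That expectation equals $\mathbb Ee^{\gamma A(d,m)}/\mathbb Ee^{\gamma A(m)}$. The step thus amounts to $\log\mathbb Ee^{\gamma A(d,m)}=\kappa^A_m(\gamma)-\kappa^A_d(\gamma)$, which is an exact version of (4) at $\theta=\gamma$.

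## 4 Application

This section verifies homogeneity for the arrival model of [10, Sec. 4], which need not be stationary or reversible.

Let $(J_t,A(t))$ be a Markov additive process with finitely many states. That is, given the past, the law of $(J_{t+1},a(t+1))$ depends only on $J_t$, through a kernel that does not vary with $t$. Define the matrix $\widehat F[\theta]$ by
$$
\widehat F[\theta]_{ij}=\mathbb E_i\big[e^{\theta a(1)};J_1=j\big].
$$

**Proposition 1.** *Suppose that $J$ is irreducible and that $\widehat F[\theta]$ is finite for $\theta\in I$. Then, for every initial distribution, $\kappa^A$ exists on $I$ and (4) holds.*

*Proof.* Fix $\theta\in I$. The Perron–Frobenius theorem states that an irreducible non-negative matrix has a positive eigenvalue $\rho$ with a strictly positive right eigenvector $v$. Apply it to $\widehat F[\theta]$, and let $c=\max v/\min v$.

If $\varpi_d$ is the law of $J_d$, then $\mathbb Ee^{\theta A(d,d+n)}=\varpi_d\widehat F[\theta]^n\mathbf 1$. Since $v/\max v\le\mathbf 1\le v/\min v$ entrywise,
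$$
c^{-1}\rho^n\le\mathbb Ee^{\theta A(d,d+n)}\le c\,\rho^n\qquad\text{for all }d,n.
$$
Taking $d=0$ gives $\kappa^A(\theta)=\log\rho$. Then (4) holds with an error of at most $\log c$. ∎

Consequently, under Assumptions 1 and 2, both (5) and (6) hold for such arrivals. The service process needs neither stationarity nor a Markov structure.

## 5 Concluding Remarks

Under Assumption 1 for the backlog, and with Assumption 2 and homogeneous arrivals for the delay, both decay rates can be read directly from exponential moments near the root $\gamma$. Moments to the left of $\gamma$ are summable over time, which gives the upper bound. Three moments at and to the right of $\gamma$, taken at one deterministic time, give the lower bound. The two measures differ only in the function $g$, which is $-\theta$ for the backlog and $\kappa^{-S}(\theta)$ for the delay.

## References

[1] C.-S. Chang. 1994. Stability, queue length, and delay of deterministic and stochastic queueing networks. *IEEE Trans. Automat. Control* 39, 913–931.

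[2] N. G. Duffield and N. O'Connell. 1995. Large deviations and overflow probabilities for the general single-server queue, with applications. *Math. Proc. Cambridge Philos. Soc.* 118, 363–374.

[3] K. Duffy, J. T. Lewis, and W. G. Sullivan. 2003. Logarithmic asymptotics for the supremum of a stochastic process. *Ann. Appl. Probab.* 13, 430–445.

[4] A. Ganesh, N. O'Connell, and D. Wischik. 2004. *Big Queues*. Lecture Notes in Mathematics 1838, Springer.

[5] P. W. Glynn and W. Whitt. 1994. Logarithmic asymptotics for steady-state tail probabilities in a single-server queue. *J. Appl. Probab.* 31A, 131–156.

[6] S. Janson and L. Warnke. 2016. The lower tail: Poisson approximation revisited. *Random Structures & Algorithms* 48, 219–246. arXiv:1406.1248.

[7] R. M. Loynes. 1962. The stability of a queue with non-independent inter-arrival and service times. *Proc. Cambridge Philos. Soc.* 58, 497–520.

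[8] A. Müller and G. Pflug. 2001. Asymptotic ruin probabilities for risk processes with dependent increments. *Insurance Math. Econom.* 28, 381–392.

[9] H. Nyrhinen. 1994. Rough limit results for level-crossing probabilities. *J. Appl. Probab.* 31, 373–382.

[10] F. Sun and Y. Jiang. 2018. A hidden resource in wireless channel capacity: Dependence control in action. arXiv:1805.00812.

[11] D. Wu and R. Negi. 2003. Effective capacity: A wireless link model for support of quality of service. *IEEE Trans. Wireless Commun.* 2, 630–643.

[12] A. R. Zhang and Y. Zhou. 2020. On the non-asymptotic and sharp lower tail bounds of random variables. arXiv:1810.09006.

## A Proof of Theorem 1

We apply Theorem 2 twice, with the convex function $\kappa$ of Assumption 1.

For the backlog, let $Y_{n,b}=A(n)-S(n)-b$. Then
$$
\log\mathbb Ee^{\theta Y_{n,b}}=\kappa_n(\theta)-b\theta=n\kappa(\theta)-b\theta+o(n+b).
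$$
This is (7) with $g(\theta)=-\theta$. By (3), Theorem 2 gives (5).

For the delay, let $Y_{n,d}=A(d,d+n)-S(d+n)$. By Assumption 2 and (4),
$$
\begin{aligned}
\log\mathbb Ee^{\theta Y_{n,d}}&=n\kappa^A(\theta)+(n+d)\kappa^{-S}(\theta)+o(n+d)\\
&=n\kappa(\theta)+d\,\kappa^{-S}(\theta)+o(n+d).
\end{aligned}
$$
This is (7) with $g=\kappa^{-S}$, which is convex, and is non-increasing because $S\ge0$. Since $g(\gamma)=-\kappa^A(\gamma)$, Theorem 2 and (2) give (6). ∎

## B Proof of Theorem 2

Let $p(x)=\mathbb P\{\sup_nY_{n,x}>0\}$.

**Upper bound.** Take $\theta\in(\gamma-\epsilon,\gamma)$ and $0<\eta<-\kappa(\theta)$. By the union bound, Markov's inequality, (7) and (1),
$$
p(x)\le\sum_{n\ge0}\mathbb Ee^{\theta Y_{n,x}}\le e^{K+x(g(\theta)+\eta)}\sum_{n\ge0}e^{n(\kappa(\theta)+\eta)}.
$$
The last series converges and does not depend on $x$. Hence $\limsup_x\frac1x\log p(x)\le g(\theta)+\eta$. Let $\eta\downarrow0$ and then $\theta\uparrow\gamma$.

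**Lower bound.** The right derivative of $\kappa$ at $\gamma$ is positive, by convexity and the sign condition. That of $g$ is at most zero. So, given $\delta>0$, there is $\tau>0$ such that $\Lambda=\tau\kappa+g$ has right derivative $\delta$ at $\gamma$. Since $\kappa(\gamma)=0$,
$$
\Lambda(\gamma+h)=g(\gamma)+\delta h+o(h)\qquad\text{as }h\downarrow0. \tag{9}
$$

Let $Y=Y_{\lceil\tau x\rceil,x}$ and $M(\theta)=\mathbb Ee^{\theta Y}$. By (7), $\frac1x\log M(\theta)\to\Lambda(\theta)$ as $x\to\infty$, for every $\theta\in I$.

Put $\beta=\gamma+h$ and $\lambda=\gamma+2h$, with $h>0$ so small that $\lambda\in I$ and $\Lambda(\beta)>\Lambda(\gamma)$. Then $M(\gamma)\le M(\beta)/2$ for all large $x$, and Lemma 1 gives
$$
p(x)\ge\mathbb P(Y>0)\ge\big(M(\beta)/2\big)^{\lambda/h}\,M(\lambda)^{-\beta/h}.
$$
Therefore
$$
\liminf_{x\to\infty}\frac1x\log p(x)\ge\frac{\lambda\Lambda(\beta)-\beta\Lambda(\lambda)}{h}=\Lambda(\beta)-\beta\,\frac{\Lambda(\lambda)-\Lambda(\beta)}{h}.
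$$
By (9), the right side tends to $g(\gamma)-\gamma\delta$ as $h\downarrow0$. Letting $\delta\downarrow0$ gives the matching lower bound. ∎
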